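# Optimal and Near Optimal Lot Size Policies for Merchant Energy Trading on a Network with Multiple Storage Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

A price taking merchant who operates one storage asset on a transport network can optimally trade in whole lots of any size that divides the capacities and the initial inventory (Nadarajah and Secomandi 2014). We extend this result to any number $d$ of storage assets, for a model with $N$ stages, linear cash flows, and exogenous prices. Lot size policies remain optimal on every network when $d\le2$. For $d\ge3$ and $N\ge2$, suppose that every capacity is at least $k$ lots and that storage starts empty or with enough free space. The worst case fraction of market value lost by the best lot size policy is then $\min\{1,dN/k\}$, up to absolute constants. Suppose also that the logarithm of the instance size times the ratio of potential revenue to market value is at most $\ell$, where $\ell\ge12\ln(dNk)$. Up to absolute constants, the worst case loss becomes

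$$\min\Big\{1,\ \frac{dN}{k},\ \frac{\sqrt{dN\ell}}{k},\ \sqrt{\frac{\ell}{k}}\Big\}.$$

The upper bounds come from online rounding of a given policy. The matching lower bounds use finitely many scenarios for prices and transport charges. We also give a guarantee for networks on which energy can be routed in a circuit through all the storage assets.

## 1 Introduction

Energy merchants earn their margins by moving a commodity across locations and dates. In the natural gas industry they do so by leasing pipeline capacity and space at storage facilities. Facilities that share pipeline capacity must be operated jointly, which leads to a Markov decision problem (MDP) with one continuous inventory per facility. A natural way to handle these inventories is to trade only multiples of a lot size. We study how much value this restriction gives up.

With one storage asset it gives up nothing. Secomandi (2010) establishes this property for a single market. Nadarajah and Secomandi (2014, Proposition 4.4) establish it when storage competes with transport trades on a network: the value function is linear between multiples of the lot size, and the optimal inventory target has slope zero or one. They leave multiple storage assets for further research. Nadarajah and Secomandi (2018) develop heuristics and simulation based bounds for networks of storage and transport assets.

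Several structural results are available beyond one asset. Bhattacharya et al. (2018) prove multimodularity and policy monotonicity for storage on a network with two buses. Li and Yu (2014) and Chen et al. (2015) obtain related properties in inventory models. Girard (2026) describes exact value functions for collocated storage devices. Forcier et al. (2024) show that the value functions of multistage linear problems with stagewise independent random costs are affine on a polyhedral complex that does not depend on the cost distribution. Chen et al. (2014) and Sun et al. (2015) give conditions under which integral policies are optimal. Bo et al. (2017) show that such policies can be substantially suboptimal in distribution systems with random demand. We are not aware of earlier matching upper and lower bounds on the loss of lot size policies in merchant networks.

Our main result, Proposition 3.7, provides such bounds for every number of storage assets and every horizon, assuming that storage starts with enough free space. The worst case loss is zero exactly when there are at most two assets or only one stage. Otherwise we determine it up to absolute constants, jointly in the number of assets, the horizon, the number of lots per capacity, and a logarithmic measure of how thin margins are. In particular, no fixed refinement of the single asset lot size secures a positive fraction of market value over all three asset instances and horizons. However, if potential revenue exceeds market value by only a polynomial factor, then a number of lots logarithmic in the instance size suffices for any fixed accuracy.

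Two further results complement this one. Proposition 3.2 extends the value function and policy structure of Nadarajah and Secomandi (2014) to two assets on an arbitrary network. Proposition 3.8 allows full initial storage when a closed route visits all the assets.

We rely on established tools. The two asset analysis is a planar instance of discrete convex analysis (Murota 2003), and inferring integrality from piecewise linearity follows Chen et al. (2014). Our upper bounds use randomized routing (Raghavan and Thompson 1987), dependent rounding and its concentration properties (Gandhi et al. 2006, Chekuri et al. 2010), and systematic sampling (Madow 1949). Online rounding that preserves expectations, and its limits, are studied for matchings by Buchbinder et al. (2023) and Naor et al. (2025), and for apportionment by Cembrano et al. (2025). In our setting rounding errors are stored and later rerouted in ways that are unknown when they arise. Our contribution is to control these errors and to construct networks on which the resulting bounds are tight.

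We formulate the model in §2, analyze it in §3, and conclude in §4. The Appendix contains the proofs.

## 2 Model

We present the MDP in §2.1 and define lot size policies in §2.2.

### 2.1 MDP

The network is a directed graph with arc set $\mathcal E$, possibly with parallel arcs. Its nodes are the storage assets $1,\dots,d$, any number of transit nodes, and a node $o$ that represents the merchant's counterparties. Arcs that leave $o$ are purchases, arcs that enter $o$ are sales, and the other arcs are transport arcs. Arc $e$ has capacity $C_e$.

Let $\mathcal X$ be the set of vectors $x$ with $0\le x_e\le C_e$ that conserve flow at the transit nodes. The storage action $a(x)\in\mathbb R^d$ lists the net outflows of the storage nodes. Asset $s$ has space $\bar y^s$, and the feasible inventory set is $\mathcal Y:=\prod_s[0,\bar y^s]$.

The stages are $i=0,\dots,N-1$. Market information $F_i$, such as an array of forward curves, follows an exogenous Markov process with given $F_0$. A unit of flow on arc $e$ in stage $i$ earns $p_{i,e}(F_i)$, which is discounted to stage $0$ and can have either sign. These margins are integrable conditional on every earlier state.

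A policy $\pi$ selects $x_i\in\mathcal X$ based on $F_0,\dots,F_i$, so that $y_{i+1}:=y_i-a(x_i)\in\mathcal Y$. Given $y_0$, the market value of the assets is

$$V^*:=\sup_\pi v(\pi),\qquad v(\pi):=\mathbb E\sum_{i=0}^{N-1}p_i\cdot x_i .$$

Define $\bar r_i(a,F):=\max\{p_i(F)\cdot x: x\in\mathcal X,\ a(x)=a\}$, which equals $-\infty$ for infeasible $a$. Then $V^*=V_0(y_0,F_0)$, where $V_N:=0$ and

$$V_i(y,F)=\max_{z\in\mathcal Y}\ \bar r_i(y-z,F)+W_i(z,F),\qquad W_i(z,F):=\mathbb E[V_{i+1}(z,F_{i+1})\mid F_i=F].\tag{1}$$

The edge network in the proof of Lemma 4.3 of Nadarajah and Secomandi (2014) puts their model in this form with $d=1$. Receipt, delivery, injection, and withdrawal limits become arc capacities, and fuel is charged in the margins. We do not prohibit simultaneous injection and withdrawal. This prohibition is immaterial when an asset is attached to one interconnect node and costs are nonnegative, because the two amounts can be netted.

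### 2.2 Lot Size Policies

**Assumption 2.1.** *The capacities $C_e$ and $\bar y^s$ are positive integer multiples of a lot size $G$.*

A *lot size policy* uses only flows in $G\mathbb Z^{\mathcal E}$. Let $V^G$ be the supremum of the values of these policies. When $V^*>0$, the *loss* of an instance is

$$\Lambda:=1-V^G/V^*\in[0,1].$$

A lot size policy that uses random numbers independent of prices is a mixture of deterministic ones, so its value is also at most $V^G$.

## 3 Analysis

We consider up to two storage assets in §3.1 and any number of them in §3.2. We examine networks with a closed route in §3.3 and discuss computational implications in §3.4.

### 3.1 Value Functions and Policy Structure with at Most Two Storage Assets

For $d=2$, the lines on which $y^1$, $y^2$, or $y^1+y^2$ is a multiple of $G$ divide the plane into triangles. We call these closed triangles, their edges, and their vertices *cells*. For $d=1$, the cells are the multiples of $G$ and the intervals between consecutive multiples. A concave function is *grid concave* if it is finite exactly on a nonempty compact union of cells and is affine on each of them.

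**Lemma 3.1.** *Suppose Assumption 2.1 holds and $d=2$.*

*(a) Each function $\bar r_i(\cdot,F)$ is grid concave.*

*(b) If $f$ and $g$ are grid concave, then so is $(f\,\square\,g)(y):=\max_z f(y-z)+g(z)$.*

**Proposition 3.2.** *Suppose Assumption 2.1 holds and $d\le2$.*

*(a) For every $(i,F)$, the functions $V_i(\cdot,F)$ and $W_i(\cdot,F)$ are grid concave on $\mathcal Y$.*

*(b) Problem (1) has a maximizer $b_i(y,F)$ that is continuous in $y$, is affine on each cell, and belongs to $G\mathbb Z^d$ whenever $y$ does. On each full dimensional cell and for each asset $s$,*

$$\frac{\partial b_i^s}{\partial y^s}\in\{0,1\}\qquad\text{and}\qquad\frac{\partial}{\partial y^s}\sum_{s'=1}^d b_i^{s'}\in\{0,1\}.$$

*(c) If $y_0\in G\mathbb Z^d$, then $V^G=V^*$.*

For $d=1$ the action $y-b_i(y,F)$ is continuous and nondecreasing, which gives the inject, do nothing, and withdraw regions of Nadarajah and Secomandi (2014). Their target function ignores the injection and withdrawal limits of the current stage. Part (b) applies to this function too, because the proof allows arc capacities to vary by stage.

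Unlike their lot size, the one in Parts (a) and (b) need not divide the initial inventory. Values and decisions at other inventories follow by interpolation. Example 3.3 shows that Part (c) fails with three assets.

**Example 3.3.** Let $G=1$ and let all capacities equal an odd integer $K$. Three assets start empty. Each has its own purchase arc and sale arc. Each pair also has arcs to its own transit node, which has one sale arc. Transport is free.

In stage $0$ the purchase price is $2$ and sale prices are zero. In stage $1$ the purchase price is $3$ and one asset is drawn uniformly at random. Its own sale arc and the sale arc shared by the other two pay $3$. The other sale arcs pay zero.

Purchasing in stage $1$ adds no value. Carrying inventories $y$ with total $S$ into this stage therefore earns

$$S-\sum_{s<s'}(y^s+y^{s'}-K)^+\ \le\ S-(2S-3K)^+=\tfrac32K-\big|S-\tfrac32K\big| .$$

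Setting each $y^s=K/2$ gives $V^*=3K/2$, whereas $V^G\le(3K-1)/2$. Hence $\Lambda\ge1/(3K)$.

### 3.2 Worst Case Loss with Any Number of Storage Assets

We measure how fine the lot size is by an integer $k\ge1$.

**Assumption 3.4.** *It holds that $y_0\in G\mathbb Z^d$, that $C_e\ge kG$ for every arc, and that $(\bar y^s-y_0^s)^2/\bar y^s\ge kG$ for every asset.*

When storage starts empty, this assumption simply says that every capacity is at least $k$ lots. For $V^*>0$ define

$$D:=d(N-1),\qquad \Gamma:=\sum_{i=0}^{N-1}\sum_{e\in\mathcal E}C_e\,\mathbb E[p_{i,e}^+],\qquad L:=\ln\frac{kN(|\mathcal E|+d)\,\Gamma}{V^*}.$$

The *potential revenue* $\Gamma$ is the amount earned by filling every arc with a positive margin and ignoring all costs. It satisfies $\Gamma\ge V^*$, so $L\ge\ln(dNk)$.

**Lemma 3.5.** *Suppose Assumptions 2.1 and 3.4 hold and $V^*>0$. Then*

$$\Lambda\le\frac1k\min\Big\{D,\ 1+\sqrt{DL},\ 1+2\sqrt{kL}\Big\}.$$

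The proof scales a given policy down and then rounds it while preserving the expected flow on every arc along every price path. Preserving these expectations matters because profit can be a small difference between large revenues and costs.

To state the converse, we call an instance *elementary* if it has empty initial storage, finitely many scenarios, nonnegative margins on sale arcs, and nonpositive margins on all other arcs.

**Lemma 3.6.** *Let $d\ge3$, $N\ge2$, $k\ge1$, and $1\le n\le(d-2)\lfloor N/2\rfloor$ be integers. Let $B$ be binomial with parameters $n$ and $1/2$, and let $M\ge2$ and $\tau$ satisfy $\mathbb P(B-n/2\ge\tau)\ge2/M$. There is an elementary instance with $d$ assets and $N$ stages that satisfies Assumptions 2.1 and 3.4 and has*

$$\Lambda\ge\frac{\tau-1}{2k+n/2}\qquad\text{and}\qquad L\le6\ln(dNk)+\ln M .$$

*Rounding its capacities up to multiples of $kG$ gives an instance with $\Lambda\ge(\tau-2k)/(2k+n/2)$.*

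In this instance the merchant commits to a quantity and then dispatches it in $n$ shipments, each before its destination is known. Shipments of half a lot always fit the capacity that is eventually available. Whole lots create a random imbalance that no adaptive rule can cancel.

Let $\Lambda^*(d,N,k,\ell)$ be the supremum of $\Lambda$ over all instances with $d$ assets and $N$ stages that satisfy Assumptions 2.1 and 3.4, $V^*>0$, and $L\le\ell$. Taking $\ell=\infty$ removes the last restriction. Proposition 3.7 is our main result.

**Proposition 3.7.** *Let $12\ln(dNk)\le\ell\le\infty$.*

*(a) If $d\le2$ or $N=1$, then every instance in this class has zero loss.*

*(b) If $d\ge3$ and $N\ge2$, then*

$$\frac{\psi}{144}\le\Lambda^*(d,N,k,\ell)\le3\psi,\qquad\text{where}\quad \psi:=\min\Big\{1,\ \frac Dk,\ \frac{\sqrt{D\ell}}{k},\ \sqrt{\frac{\ell}{k}}\Big\}.$$

*(c) If $d\ge3$ and $N\ge2$, then, with $\bar n:=(d-2)\lfloor N/2\rfloor$,*

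$$\frac{\bar n-2}{\bar n+4k}\le\Lambda^*(d,N,k,\infty)\le\frac{d(N-1)}{k}.$$

*Moreover, some instance whose capacities are all multiples of $kG$ has loss at least $(\bar n-4k)/(\bar n+4k)$.*

*All the lower bounds hold for elementary instances.*

Part (a) contains the single asset optimality result. Part (b) shows that each term in Lemma 3.5 has the correct order whenever it is the smallest and the bound is below one. The condition on $\ell$ only asks that it exceed the universal lower bound $\ln(dNk)$ on $L$ by a constant factor.

Part (c) shows how sharply the problem changes at three assets. Suppose that we divide the greatest common divisor of the capacities by any fixed $k$ and use the result as the lot size. With two assets there is no loss. With three assets the worst case fraction of market value retained tends to zero as the horizon grows.

### 3.3 Networks with a Closed Route through the Storage Assets

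The instances behind Lemma 3.6 make it expensive to correct an imbalance. A different guarantee applies when corrections are cheap.

A *closed route* is a closed directed walk that visits $o$ and every storage node. Let $\omega_e$ be the number of times that it uses arc $e$, and define

$$\varepsilon_\omega:=2G\max_e\frac{\omega_e}{C_e},\qquad \kappa_\omega:=-G\sum_{i=0}^{N-1}\mathbb E[p_i\cdot\omega].$$

Thus $\kappa_\omega$ is the expected cost of sending one lot around the route in every stage.

**Proposition 3.8.** *Suppose Assumption 2.1 holds, $y_0\in G\mathbb Z^d$, and there is a closed route with $\varepsilon_\omega\le1$. Then*

$$V^G\ge(1-\varepsilon_\omega)V^*-\kappa_\omega .$$

This result allows storage to start full. Suppose that the network is connected and every arc has a reverse arc. Traversing a spanning tree in both directions gives $\omega_e\le1$, so $\varepsilon_\omega\le2/k$ when all arc capacities are at least $k\ge2$ lots. The number of assets and the horizon then enter the bound only through the round trip charges on this tree.

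### 3.4 Computational Implications

For $y_0\in G\mathbb Z^d$, the value $V^G$ is given by (1) restricted to the finite set $\mathcal Y\cap G\mathbb Z^d$. Dividing $G$ by an integer multiplies the admissible $k$ by that integer. Under the conditions of Proposition 3.7(b), guaranteeing a loss of at most $\varepsilon<1/144$ requires, and is achieved by, a value of $k$ of order

$$\min\Big\{\frac{dN}{\varepsilon},\ \frac{\sqrt{dN\ell}}{\varepsilon},\ \frac{\ell}{\varepsilon^2}\Big\}.$$

Our results also affect upper bounds. With three or more assets, an upper bound on the discretized problem need not bound the market value. It does so after division by one minus the bound in Lemma 3.5, provided that this quantity is positive.

Finally, once the scaling factor is chosen, our rounding procedures use only current information and the current decision of the policy being rounded. They can therefore be applied to heuristic policies within a simulation.

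## 4 Conclusions

The optimality of lot size policies extends from one to two storage assets on every network, but not to three. For any larger number of assets with enough initial free space, we determine the worst case loss up to absolute constants. This loss has order $\min\{1,dN/k\}$ in general and is at most of order $\sqrt{L/k}$.

Our analysis has limits. We have not optimized the constants. The upper bounds cover all integrable price models, including lognormal term structure models. The lower bounds use finite scenario models with variable transport charges, so the loss under a specific calibrated model may be smaller. With three or more assets, storage that starts full is covered only by Proposition 3.8. Discretization also leaves the dimension of the state unchanged, so large instances still call for approximate dynamic programming.

## References

Bhattacharya, A., J. P. Kharoufeh, B. Zeng. 2018. Structured storage policies for energy distribution networks. *IISE Transactions* **50**(8).

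Bo, Y., M. Dawande, G. Janakiraman, S. T. McCormick. 2017. On integral policies in deterministic and stochastic distribution systems. *Operations Research* **65**(3) 703–711.

Buchbinder, N., J. Naor, D. Wajc. 2023. Lossless online rounding for online bipartite matching (despite its impossibility). *Proceedings of SODA*. arXiv:2106.04863.

Cembrano, J., J. Correa, S. M. Griesbach, V. Verdugo. 2025. Online proportional apportionment. arXiv:2510.14752.

Chekuri, C., J. Vondrák, R. Zenklusen. 2010. Dependent randomized rounding via exchange properties of combinatorial structures. *Proceedings of FOCS* 575–584.

Chen, W., M. Dawande, G. Janakiraman. 2014. Integrality in stochastic inventory models. *Production and Operations Management* **23**(9) 1646–1663.

Chen, X., X. Gao, Z. Hu. 2015. A new approach to two-location joint inventory and transshipment control via $L^\natural$-convexity. *Operations Research Letters* **43**(1) 65–68.

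Forcier, M., S. Gaubert, V. Leclère. 2024. Exact quantization of multistage stochastic linear problems. *SIAM Journal on Optimization* **34**(1).

Gandhi, R., S. Khuller, S. Parthasarathy, A. Srinivasan. 2006. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* **53**(3) 324–360.

Girard, R. 2026. Exact value functions and sensitivities for energy storage by fast Legendre transforms. arXiv:2610.31213.

Li, Q., P. Yu. 2014. Multimodularity and its applications in three stochastic dynamic inventory problems. *Manufacturing & Service Operations Management* **16**(3) 455–463.

Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* **20**(3) 333–354.

Murota, K. 2003. *Discrete Convex Analysis*. SIAM, Philadelphia, PA, USA.

Nadarajah, S., N. Secomandi. 2014. Tradeoff between storage and transport in merchant energy trading on a network. Working paper, SSRN 2483061.

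Nadarajah, S., N. Secomandi. 2018. Merchant energy trading in a network. *Operations Research* **66**(5) 1304–1320.

Naor, J., A. Srinivasan, D. Wajc. 2025. Online dependent rounding schemes for bipartite matchings, with applications. *Proceedings of SODA*. arXiv:2301.08680.

Raghavan, P., C. D. Thompson. 1987. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica* **7**(4) 365–374.

Secomandi, N. 2010. Optimal commodity trading with a capacitated storage asset. *Management Science* **56**(3) 449–467.

Sun, R., O. V. Shylo, A. J. Schaefer. 2015. Totally unimodular multistage stochastic programs. *Operations Research Letters* **43**(1) 29–33.

## Appendix: Proofs

We measure quantities in lots, so $G=1$. We repeatedly use the integrality of network flow polytopes with integer capacities and integer node balances.

**Proof of Lemma 3.1.** For $z\in\mathbb R^2$ write $z^0:=-z^1-z^2$. Call a nonempty compact convex union of cells a *grid polygon*; points and segments are allowed. Grid polygons have two equivalent descriptions:

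- They are the polytopes with integer vertices whose edges are parallel to $(1,0)$, $(0,1)$, or $(1,-1)$.
- They are the nonempty sets defined by integer lower and upper bounds on $z^0$, $z^1$, and $z^2$.

Let $f$ be a polyhedral concave function with nonempty compact domain. For $\rho\in\mathbb R^2$ let $A_f(\rho):=\operatorname{argmax}_z\{f(z)-\rho\cdot z\}$. We claim that

$$f\text{ is grid concave}\iff A_f(\rho)\text{ is a grid polygon for every }\rho.\tag{2}$$

If $f$ is grid concave, then $A_f(\rho)$ is convex and is a union of faces of cells. Conversely, $f$ has a supergradient at every point of its domain, so the sets $A_f(\rho)$ cover this domain. A grid polygon that contains a relative interior point of a cell contains the whole cell. Hence the domain is a union of cells, and each of them lies in some $A_f(\rho)$, where $f$ is affine. This proves (2).

(a) For $f=\bar r_i(\cdot,F)$, the set $A_f(\rho)$ is the image under $a$ of the face of $\mathcal X$ that maximizes $p_i\cdot x-\rho\cdot a(x)$. Merge $o$ and the two storage nodes. Then $\mathcal X$ is the polytope of capacitated circulations of the merged graph. Its vertices are integral, and its edges are parallel to signed incidence vectors of simple cycles.

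Such a cycle passes through the merged node at most once. Its image under $a$ is thus $0$, $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,-1)$. Every vertex of a linear image of a polytope is the image of a vertex, and every edge is parallel to the image of an edge. Therefore $A_f(\rho)$ is a grid polygon.

(b) We have $A_{f\square g}(\rho)=A_f(\rho)+A_g(\rho)$. Each vertex of this sum is a sum of vertices, and each edge is parallel to an edge of a summand. The claim follows from (2). □

**Proof of Proposition 3.2.** The case $d=1$ reduces to $d=2$ by adding an isolated asset, so let $d=2$.

(a) The function $V_N$ is grid concave on $\mathcal Y$. If $V_{i+1}$ has this property in every state, then so does $W_i$, because expectation preserves concavity and affinity on a fixed cell. By Lemma 3.1, $\bar r_i\square W_i$ is grid concave. It is finite on $\mathcal Y$ because the zero flow is feasible, and its restriction to $\mathcal Y$ is $V_i$. The claim follows by induction.

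(b) Fix and suppress $(i,F)$. For integer $y\in\mathcal Y$, the map $z\mapsto y-z$ sends cells to cells. The objective in (1) is thus grid concave in $z$, and its maximizers form a grid polygon. Let $b(y)$ be the lexicographically smallest maximizer, which is integral. This choice is measurable in $F$, as it compares finitely many integer points.

Extend $b$ affinely over each cell. The objective in (1) is jointly concave in $(y,z)$ and $V$ is affine on each cell. Hence $b(y)$ is optimal for all $y\in\mathcal Y$.

To obtain the slopes, let $W'(z):=W(z)-\eta(z^1+\eta'z^2)$. Choose first $\eta'>0$ and then $\eta>0$ small enough that, for every integer $y\in\mathcal Y$, the point $b(y)$ is the only integer maximizer of $\bar r(y-z)+W'(z)$. By (2), it is then the only maximizer.

Take integer points $y$ and $y'=y+(1,0)$ in $\mathcal Y$. The segment between them is a cell. By the proof of (2), it lies in $A_{\bar r}(\rho)+A_{W'}(\rho)$ for some $\rho$. Every decomposition of $y$ or $y'$ as a sum of points of these two sets is optimal. Thus $z:=b(y)$ and $z':=b(y')$ belong to $A_{W'}(\rho)$, while $a:=y-z$ and $a':=y'-z'$ belong to $A_{\bar r}(\rho)$.

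Let $\Delta:=z'-z$. In the coordinates indexed by $0,1,2$, we have $a'-a=(-1,1,0)-\Delta$. We claim that

$$\Delta\le(0,1,0)\qquad\text{or}\qquad\Delta\ge(-1,0,0).\tag{3}$$

Otherwise there is an index $j$ with $\Delta^j\ge1$ and $(a'-a)^j\le-1$, and an index $l$ with $\Delta^l\le-1$ and $(a'-a)^l\ge1$. Raise $z^j$ and lower $z^l$ by one, and make the opposite changes to $a$. The new points lie coordinatewise between $z$ and $z'$, and between $a$ and $a'$, respectively. They therefore remain in the two grid polygons and give a second maximizer at $y$, a contradiction.

The coordinates of $\Delta$ sum to zero, so either alternative in (3) yields $\Delta^1\in\{0,1\}$ and $\Delta^1+\Delta^2\in\{0,1\}$. The argument for the second asset is symmetric. Each triangle has a horizontal and a vertical edge, so these differences are the required partial derivatives.

(c) Starting from an integer inventory, the maximizers in Part (b) keep the inventory integral. Each resulting storage action is implemented by an optimal integral flow. □

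**Proof of Lemma 3.5.** Fix a feasible policy $\pi$ and $\varepsilon\in[0,1)$. If a choice of $\varepsilon$ below is at least one, then the corresponding bound is trivial. We condition on the entire price path except when computing policy values. The constructions themselves use only past and current information.

*Scaling.* Let $x_i:=(1-\varepsilon)x_i^\pi$ and $y_i:=(1-\varepsilon)y_i^\pi+\varepsilon y_0$. This policy is feasible and has value $(1-\varepsilon)v(\pi)$.

For each asset $s$, add an *entry arc* $o\to s$ with flow $y_i^s$ and an *exit arc* $s\to o$ with flow $y_{i+1}^s$ and capacity $\bar y^s$. Together with $x_i$, these flows form a circulation. Let $\bar{\mathcal E}$ consist of $\mathcal E$ and the exit arcs, let $u_i:=(x_i,y_{i+1})$, and let $m:=N|\bar{\mathcal E}|$. Then $e^L=km\Gamma/V^*\ge m\ge\max\{2,1+D\}$.

Set $\alpha_e:=\varepsilon$ on $\mathcal E$ and $\alpha_e:=\varepsilon(\bar y^s-y_0^s)/\bar y^s$ on the exit arc of $s$. Assumption 3.4 gives

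$$u_{i,e}\le(1-\alpha_e)C_e,\qquad \alpha_eC_e\ge\varepsilon k,\qquad \alpha_e^2C_e\ge\varepsilon^2k,\qquad\forall e\in\bar{\mathcal E}.\tag{4}$$

*Decomposition.* Use a fixed rule to decompose the stage $i$ circulation into simple directed cycles $\gamma$ with weights $\mu_\gamma$. A cycle visits $o$ at most once, so it contains at most one entry arc and at most one exit arc.

The weights of the cycles through the entry arc of $s$ sum to $y_i^s$. Normalizing them gives a probability distribution $\mathcal D_i^s$. If $y_i^s=0$, let $\mathcal D_i^s$ select the cycle formed by the entry and exit arcs of $s$. Let $Q_i^s\in[0,1]^{\bar{\mathcal E}}$ be the expected incidence vector under $\mathcal D_i^s$. Let $u_i^0\ge0$ be the flow on the cycles without an entry arc. Then

$$u_i=u_i^0+\sum_s y_i^sQ_i^s.\tag{5}$$

Let $P_i$ be the $d\times d$ matrix whose column $s$ consists of the exit arc components of $Q_i^s$. This matrix is nonnegative and its column sums are at most one.

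*From rounded flows to a policy.* Below we construct nonnegative integral vectors $U_i=(X_i,Y_{i+1})$, with $Y_0=y_0$. They form circulations with entry flows $Y_i$ and satisfy $\mathbb EU_i=u_i$, but they may exceed the capacities. Let $\mathcal B$ be the event that $U_{i,e}>C_e$ for some $i$ and $e\in\bar{\mathcal E}$.

Implement $X_i$ before the first stage with such a violation, and do nothing from that stage on. This is a feasible lot size policy. Stopping reduces the total reward by at most $\mathbb 1_{\mathcal B}\sum_{i,e}p_{i,e}^+X_{i,e}$. Suppose that $\mathbb E[X_{i,e}\mathbb 1_{\mathcal B}]\le\beta C_e$ for all $i$, all $e\in\mathcal E$, and all price paths. Then $V^G\ge(1-\varepsilon)v(\pi)-\beta\Gamma$. If $\beta$ does not depend on $\pi$, taking the supremum over $\pi$ gives

$$\Lambda\le\varepsilon+\frac{\beta e^L}{km}.\tag{6}$$

*First bound.* Given $Y_i$, define $\tilde u_i:=u_i^0+\sum_sY_i^sQ_i^s$. With entry flows $Y_i$, this is a nonnegative circulation. Round it as follows.

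While some flow is fractional, the fractional arcs contain a simple undirected cycle, because no node is incident to exactly one such arc. Push flow around this cycle, in one direction or the other, until one of its arcs becomes integral. Choose the direction at random so that the expected change is zero. Integral arcs, including the entry arcs, never change. The final vector $U_i$ has conditional mean $\tilde u_i$, and each of its components is the floor or the ceiling of the corresponding component of $\tilde u_i$.

Let $\xi_i\in(-1,1)^d$ be the exit arc part of $U_i-\tilde u_i$, and let $Z_i:=Y_i-y_i$. By (5), $Z_0=0$ and $Z_{i+1}=P_iZ_i+\xi_i$. Hence $\mathbb EZ_i=0$ and $\mathbb EU_i=u_i$. Moreover, for fixed $(i,e)$,

$$R_{i,e}:=\tilde u_{i,e}-u_{i,e}=\sum_{j<i}w_j\cdot\xi_j,\qquad w_j:=(Q_{i,e}^1,\dots,Q_{i,e}^d)\,P_{i-1}\cdots P_{j+1}.\tag{7}$$

The vectors $w_j$ are determined by the price path. They belong to $[0,1]^d$ because of the bound on the column sums. Thus $R_{i,e}\le di\le D$.

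Take $\varepsilon=D/k$. By (4), $\tilde u_{i,e}\le C_e$, and so $U_{i,e}\le C_e$ because $C_e$ is an integer. We can take $\beta=0$ in (6), which gives $\Lambda\le D/k$.

*Second bound.* We use the same construction and may assume $D\ge1$. We first show that, for $\theta\ge0$ and $w\in[0,1]^d$,

$$\mathbb E\big[e^{\theta w\cdot\xi_j}\mid U_0,\dots,U_{j-1}\big]\le e^{\theta^2d/8}.\tag{8}$$

During the stage $j$ rounding, let $f_s\in[0,1]$ be the current flow on the exit arc of $s$ minus the floor of its starting value $\tilde u_{j,e}$. Consider

$$\Psi:=\prod_s\big(1+f_s(e^{\theta w^s}-1)\big).$$

All exit arcs enter $o$. A rounding step therefore changes at most two of the $f_s$, and if it changes two, then the changes are opposite. Along such a step $\Psi$ is a polynomial of degree at most two with a nonpositive quadratic coefficient. By Jensen's inequality its expectation does not increase.

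At the end of the rounding each $f_s$ is $0$ or $1$, so $\Psi=e^{\theta w\cdot f}$. At the start, Hoeffding's lemma applied to each factor gives $\Psi\le e^{\theta w\cdot f+\theta^2d/8}$. The total change in $f$ is $\xi_j$, which proves (8).

By (7) and (8), $\mathbb Ee^{\theta R_{i,e}}\le e^{\theta^2D/8}$. Markov's inequality with $\theta=4t/D$ gives $\mathbb P(R_{i,e}>t)\le e^{-2t^2/D}$.

Take $\varepsilon=\sqrt{DL}/k$. A violation at $(i,e)$ requires $R_{i,e}>\varepsilon k$, so $\mathbb P(\mathcal B)\le me^{-2L}$. Also, $X_{i,e}\le C_e+D\le mC_e$. We can thus take $\beta=m^2e^{-2L}$, and (6) gives $\Lambda\le\varepsilon+me^{-L}/k\le\varepsilon+1/k$.

*Third bound.* We now route lots independently. In stage $i$, each lot held in asset $s$ draws a cycle from $\mathcal D_i^s$. Each cycle $\gamma$ without an entry arc receives an independent Poisson number of new lots with mean $\mu_\gamma$. A lot whose cycle contains an exit arc is held in the corresponding asset in the next stage. All other lots leave the system.

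Let $U_{i,e}$ count the lots that use arc $e$ in stage $i$. By (5) and induction, $\mathbb EU_i=u_i$. Each lot uses an arc at most once in a stage. Hence $U_{i,e}$ is a sum of independent Bernoulli variables, one for each initial lot, and of independent Poisson variables obtained by thinning. It follows that

$$\mathbb Ee^{\theta U_{i,e}}\le\exp\big(u_{i,e}(e^\theta-1)\big),\qquad \mathbb EU_{i,e}^2\le u_{i,e}+u_{i,e}^2\le2C_e^2 .$$

Take $\varepsilon=2\sqrt{L/k}$ and $e^\theta=1/(1-\alpha_e)$. By (4),

$$\mathbb P(U_{i,e}>C_e)\le\exp\big(C_e[\alpha_e+\ln(1-\alpha_e)]\big)\le e^{-\alpha_e^2C_e/2}\le e^{-2L}.$$

Thus $\mathbb P(\mathcal B)\le me^{-2L}$. The Cauchy–Schwarz inequality allows $\beta=\sqrt{2m}\,e^{-L}$, and (6) gives $\Lambda\le\varepsilon+\sqrt{2/m}/k\le\varepsilon+1/k$. □

**Proof of Lemma 3.6.** Let $T:=\lfloor N/2\rfloor$. Round $t=1,\dots,T$ consists of the *loading stage* $2t-2$ and the *delivery stage* $2t-1$. If $N$ is odd, all margins in the last stage are zero, and we ignore this stage.

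*Network.* Storage starts empty. We call assets $3,\dots,d$ *staging assets*. The arcs are:

- the purchase arcs $o\to1$ and $o\to2$, the latter with capacity $k$;
- the arcs $1\to s$, $s\to2$, and $s\to o$ for each staging asset $s$;
- parallel sale arcs $2\to o$, indexed by $r=0,\dots,n$, with capacities $k+\lceil r/2\rceil$.

All other arc capacities and all storage spaces equal $n+k$. Assumptions 2.1 and 3.4 hold.

*Information.* Select $n$ distinct pairs of a round and a staging asset. Call them *slots* and number them $j=1,\dots,n$ in nondecreasing order of round. Slot $j$ has an independent uniform sign $\sigma_j\in\{-1,1\}$, which is revealed in the delivery stage of its round. The state $F_i$ lists the signs revealed so far. Let $B$ be the number of positive signs.

*Margins.* The following arcs are *open* in the stated stages:

- both purchase arcs, in stage $0$;
- for each slot with asset $s$, the arc $1\to s$, in its loading stage;
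- for each slot $j$ with asset $s$, the arc $s\to2$ if $\sigma_j=1$ and the arc $s\to o$ otherwise, in its delivery stage;
- the sale arc $2\to o$ with index $B$, in stage $2T-1$.

In all other cases an arc is *closed*. Closed arcs can be used, but at a penalty. Let $\hat p_{i,e}:=-M$ on closed arcs. On open arcs let $\hat p_{i,e}:=0$, except that it equals $1$ on $o\to1$ and $2$ on $o\to2$.

For a stage $i$ in round $t$, define the node values

$$h_i(o):=0,\qquad h_i(1):=M,\qquad h_i(2):=TM,\qquad h_i(s):=(T+1-t)M\quad(s\ge3),$$

and let $h_{2T}:=0$. The margin of an arc $e$ from node $c$ to node $c'$ is $p_{i,e}:=h_i(c)-h_i(c')+\hat p_{i,e}$. Since $2\le M=h_i(1)\le h_i(s)\le h_i(2)$, the instance is elementary.

Summation by parts shows that the total reward of any policy is

$$\sum_{i=0}^{2T-1}\hat p_i\cdot x_i-\sum_{i=0}^{2T-1}\sum_{s=1}^d\big(h_i(s)-h_{i+1}(s)\big)y_{i+1}^s\ \le\ q_1+2q_2-M\Phi.\tag{9}$$

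Here $q_1$ and $q_2$ are the stage $0$ purchases for assets $1$ and $2$. The quantity $\Phi$ is the sum of all flows on closed arcs, all staging inventories at the ends of rounds, and the final inventories of assets $1$ and $2$. Equality holds in (9) when $\Phi=0$.

*An unrestricted policy.* Purchase $q_1=n/2$ and $q_2=k$. In each slot, load $1/2$ and deliver it along the open arc. In stage $2T-1$, sell $k+B/2$ from asset $2$. This policy is feasible and has $\Phi=0$, so $V^*\ge\bar v:=2k+n/2$.

*Lot size policies.* Fix a lot size policy. The purchases $q_1$ and $q_2$ are constants. Let $g_j$ be the flow on the open loading arc of slot $j$. It is an integer determined by $\sigma_1,\dots,\sigma_{j-1}$.

Let $\Phi_1$ be the part of $\Phi$ due to outflows from and inventory in asset $1$. Let $\Phi_2$ be the corresponding part for the other assets. Then $\Phi_1+\Phi_2\le\Phi$. The inventory balance of asset $1$ gives

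$$q_1\le\sum_jg_j+\Phi_1.\tag{10}$$

If $\sigma_j=1$, then the amount $g_j$ reaches asset $2$ on the open arc, leaves its staging asset on a closed arc during the round, or remains there at the end of the round. The only open arc that leaves asset $2$ has capacity at most $k+(B+1)/2$. Therefore

$$q_2+\sum_{j:\sigma_j=1}g_j\le k+\frac{B+1}{2}+\Phi_2.\tag{11}$$

Define the constant $\zeta:=\bar v-q_1-2q_2$ and the partial sums $H_j:=\sum_{l\le j}\sigma_l(g_l-\tfrac12)$. Add (10) to twice (11) and use $B=n/2+\sum_j\sigma_j/2$. This gives $H_n\le\zeta+1+2\Phi$. By (9), the value of the policy is at most

$$\bar v-\zeta-\frac M2\,\mathbb E(H_n-1-\zeta)^+.\tag{12}$$

Let $\varphi(z):=(z-1-\zeta)^+$ and $\varphi_j(z):=\mathbb E\varphi(z+\sum_{l>j}\sigma_l/2)$. Each $\varphi_j$ is convex, so $\varphi_j(z+w)+\varphi_j(z-w)$ is nondecreasing in $|w|$. Integrality of $g_j$ gives $|g_j-\tfrac12|\ge\tfrac12$. Hence

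$$\mathbb E[\varphi_j(H_j)\mid\sigma_1,\dots,\sigma_{j-1}]\ge\varphi_{j-1}(H_{j-1}).$$

Iterating this inequality yields

$$\mathbb E\varphi(H_n)\ge\varphi_0(0)=\mathbb E\varphi(B-n/2)\ge\frac2M(\tau-1-\zeta)^+ .$$

Thus (12) is at most $\bar v-(\tau-1)$, and $\Lambda\ge1-V^G/\bar v\ge(\tau-1)/\bar v$.

*Bound on $L$.* We have $|\mathcal E|+d=4d+n-3\le3dN$. Every capacity is at most $n+k\le dNk$, and every margin is at most $NM$. Hence $\Gamma\le3d^2N^4kM$. Since $V^*\ge2k$, we obtain $e^L\le\tfrac92d^3N^6kM\le(dNk)^6M$.

*Divisible capacities.* Round all capacities up to multiples of $k$. The unrestricted policy remains feasible, and the right hand side of (11) increases by at most $k-1$. The constant $1$ in (12) and in $\varphi$ can therefore be replaced by $2k$, which gives $\Lambda\ge(\tau-2k)/\bar v$. □

**Proof of Proposition 3.7.** (a) Use Proposition 3.2(c) if $d\le2$, and Lemma 3.5 with $D=0$ if $N=1$.

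(b) We have $\ell\ge12\ln6>21.5$. The upper bound then follows from Lemma 3.5 and $\Lambda\le1$.

For the lower bound we may assume that $\ell$ is finite, because $\psi$ is constant for large $\ell$ and $\Lambda^*$ is nondecreasing in $\ell$. Note that $\bar n=(d-2)\lfloor N/2\rfloor\ge D/6$.

Suppose first that $\bar n\le2$, so that $\psi\le12/k$. Use Example 3.3 with the odd value $K\in\{k,k+1\}$. Add isolated assets with space $K$ and stages with zero margins as needed. This instance has $15$ arcs and $\Gamma/V^*=4$, so $L=\ln(4kN(15+d))\le\ell$. Its loss is at least $1/(6k)\ge\psi/72$.

Now suppose that $\bar n\ge3$. Set $n:=\min\{\bar n,4k\}\ge3$ and $M:=e^{\ell/2}$. Let $\tau$ be the largest possible value of $B-n/2$ that does not exceed $0.32\sqrt{n\ell}$. This value is positive.

We verify the condition of Lemma 3.6. Let $q:=1/2+\tau/n$. The binomial distribution with parameters $n$ and $q$ has a mode at the integer $nq$, where its mass is at least $1/(n+1)$. At this point the logarithm of its likelihood ratio with respect to the law of $B$ is

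$$n\big[q\ln(2q)+(1-q)\ln(2-2q)\big]\le n(2q-1)^2=\frac{4\tau^2}{n}\le\frac{5\ell}{12},$$

where we use $\ln z\le z-1$ and $0\ln0=0$. Also, $2(n+1)\le dN\le e^{\ell/12}$. Therefore

$$\mathbb P(B-n/2=\tau)\ge\frac{e^{-5\ell/12}}{n+1}\ge\frac2M .$$

Lemma 3.6 now gives an instance with $L\le6\ln(dNk)+\ell/2\le\ell$ and $\Lambda\ge(\tau-1)/(2k+n/2)$.

If $\tau=n/2$, then $\tau-1\ge n/6$. Otherwise $n/2>0.32\sqrt{n\ell}$, so $\sqrt{n\ell}>0.64\ell>13.7$ and $\tau-1>0.32\sqrt{n\ell}-2\ge\sqrt{n\ell}/6$. Since $2k+n/2\le4k$, in both cases

$$\Lambda\ge\frac{\min\{n,\sqrt{n\ell}\}}{24k}=\frac{\min\{\bar n,\,4k,\,\sqrt{\bar n\ell},\,2\sqrt{k\ell}\}}{24k}\ge\frac{\psi}{144}.$$

(c) The upper bound is in Lemma 3.5. Both lower bounds follow from Lemma 3.6 with $n=\bar n$, $\tau=\bar n/2$, and $M=2^{\bar n+1}$. □

**Proof of Proposition 3.8.** Start the route at $o$ and number the assets in order of first visit. Split the route into walks from $o$ to asset $1$, from asset $j$ to asset $j+1$ for $1\le j<d$, and from asset $d$ to $o$. Let $\omega^0,\dots,\omega^d$ be their arc count vectors, so that $\sum_j\omega^j=\omega$.

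Given a feasible policy $\pi$, let $x_i:=(1-\varepsilon_\omega)x_i^\pi$ and $y_i:=(1-\varepsilon_\omega)y_i^\pi+\varepsilon_\omega y_0$. Draw one uniform variable $\Theta$ on $[0,1)$, independently of prices. For $j=0,\dots,d$, let $S_i^j:=\Theta+\sum_{s\le j}y_i^s$, and let $\eta_i^j$ be the fractional part of $S_i^j$. Define

$$Y_i^s:=\lfloor S_i^s\rfloor-\lfloor S_i^{s-1}\rfloor=y_i^s+\eta_i^{s-1}-\eta_i^s .$$

This number is the floor or the ceiling of $y_i^s$. Hence $Y_i\in\mathcal Y$ and $Y_0=y_0$.

Consider the flow

$$x_i':=x_i+\sum_{j=0}^d\big(1+\eta_{i+1}^j-\eta_i^j\big)\omega^j ,$$

which is known in stage $i$. Its coefficients lie in $(0,2)$, so $0\le x'_{i,e}\le(1-\varepsilon_\omega)C_e+2\omega_e\le C_e$. It conserves flow at the transit nodes. Its net inflow to asset $s$ is

$$y_{i+1}^s-y_i^s+(\eta_{i+1}^{s-1}-\eta_i^{s-1})-(\eta_{i+1}^s-\eta_i^s)=Y_{i+1}^s-Y_i^s .$$

These balances are integers. There is thus an integral flow $X_i\in\mathcal X$ with the same balances and $p_i\cdot X_i\ge p_i\cdot x_i'$. The flows $X_i$ define a feasible randomized lot size policy.

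Given the price path, each $\eta_i^j$ is uniform on $[0,1)$, so the conditional mean of $x_i'$ is $x_i+\omega$. The value of this policy is therefore at least $(1-\varepsilon_\omega)v(\pi)-\kappa_\omega$. Taking the supremum over $\pi$ completes the proof. □
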